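# When a Network Beats a Central Learner: Dynamic Regret of Distributed Projection-Free Optimization with Exact First-Order Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online optimization in which $n$ agents have private smooth, Lipschitz, convex losses, fixed in advance, on a compact convex subset of $\mathbb R^d$. Each agent observes its exact loss and gradient at its own decision, and the time-varying network can relay all observations within $\tau$ rounds. We give a randomized algorithm with one linear oracle call per agent and round. Its expected dynamic regret is
$$n\tau(1+H_T)+n^{3/4}\tau^{1/2}T^{1/4}(1+H_T)^{3/4}$$
up to factors polynomial in $d$ and $\log(nT)$, and it does not know the function variation $H_T$. For $d\ge64\ln(2nT)$, this rate, capped at $nT$, is minimax optimal up to such factors on networks where two quarters of the agents are $\Omega(\tau)$ rounds apart. In the same setting the optimal deterministic rate has $n$ in place of $n^{3/4}$. A central learner that sees all $n$ gradients at a single decision also pays the factor $n$. Thus a large, well-connected network can outperform it by a power of $n$, without any similarity between the local losses.

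## 1. Introduction

In distributed online convex optimization, agents $i\in\mathcal V=\{1,\dots,n\}$ repeat the following steps for $t=1,\dots,T$.

1. Agent $i$ commits to a point $x_{i,t}$ of a compact convex set $X\subset\mathbb R^d$.
2. It observes the value and the gradient of its private convex loss $f_{i,t}$ at $x_{i,t}$.
3. It exchanges messages once with its current neighbors.

Every agent is judged on the global loss $F_t=\sum_i f_{i,t}$, through its dynamic regret
$$\mathbf{Regret}^j(T)=\sum_{t=1}^T\Big[F_t(x_{j,t})-\min_{x\in X}F_t(x)\Big].$$
We measure the drift of the problem by the local and global function variations
$$H_T=\sum_{t<T}\max_{i}\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|,\qquad V_T=\frac1n\sum_{t<T}\max_{x\in X}|F_{t+1}(x)-F_t(x)|.$$
Clearly $V_T\le H_T$.

When projection onto $X$ is costly, Frank–Wolfe methods access $X$ through a linear minimization oracle. Kalhan et al. (2021) bounded their dynamic regret for one learner, and Wan et al. (2023) improved that bound to $O(\sqrt{T(1+H_T)})$. Zhang et al. (2023a), our starting point, combined Frank–Wolfe steps with gradient tracking over time-varying networks. They obtained $O(\sqrt{T(1+H_T)}+D_T)$, where $D_T$ is the gradient variation and the step size depends on $H_T$. Zhang et al. (2023b) lowered the regret by using many iterations per round. With projections, Kamijima et al. (2026) obtained an accelerated rate for one learner under uniformly bounded drift. Table 1 compares these results.

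**Table 1.** Dynamic regret for smooth convex losses, with $H=1+H_T$. Earlier bounds are dimension-free and are shown without network factors. Ours omits factors polynomial in $d$ and $\log(nT)$.

| Reference | Distributed | Linear oracle calls | Regret |
|---|---|---|---|
| Wan et al. (2023) | no | $T$ | $\sqrt{TH}$ |
| Kamijima et al. (2026), drift at most $H/T$ per round | no | uses projections | $T^{1/3}H^{2/3}+H$ |
| Zhang et al. (2023a) | yes | $T$ | $\sqrt{TH}+D_T$ |
| Zhang et al. (2023b), $0<\gamma<1$ | yes | $T^{1+\gamma}$ | $T^{1-\gamma}+H$ |
| This paper | yes | $T$ | $n\tau H+n^{3/4}\tau^{1/2}T^{1/4}H^{3/4}$ |

The usual aim of a distributed analysis is to recover the centralized rate, with the network appearing as a cost. For static regret such a cost is unavoidable (Wan et al., 2024). We ask whether the centralized rate is the right target for dynamic regret, and make two contributions.

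First, we show that the agents can share the cost of exploration even when their losses are unrelated. Before the network moves along a segment, a few randomly chosen agents, called scouts, try the next point. Their expected number doubles until the move is rejected or everyone has made it. Convexity makes every local slope increase along the segment, so these increases cannot cancel and a small sample detects a harmful move. Theorem 1 gives the resulting bound, which depends only on $V_T$ and needs no knowledge of it.

Second, Theorem 2 gives lower bounds for $d\ge64\ln(2nT)$. Up to dimension and logarithmic factors, they match Theorem 1 jointly in $n$, $\tau$, $T$ and $H_T$ on paths, grids, expanders and periodically connected complete graphs. They also show that randomization is necessary for the gain.

Several tools come from earlier work.

- We use the accuracy certificates of Nemirovski et al. (2010) and a constraint reduction in the style of Cutkosky and Orabona (2018). Nested localization with a linear oracle appears in arXiv:2612.41315. We claim no novelty for Lemmas 1 and 2.
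- Searching in small steps when overshooting is expensive goes back to Kleinberg and Leighton (2003).
- Running copies at geometric accuracies that share their progress follows Renegar and Grimmer (2022).
- Shared exploration is familiar from cooperative bandits (Cesa-Bianchi et al., 2016), where the agents face a common loss.

**Notation.** Norms are Euclidean and $a_+=\max\{a,0\}$. We write $\phi_t=F_t/n$, $\Delta_t=\phi_t-\min_X\phi_t$ and $\Lambda=2\ln(2nT)$. Throughout, $T\ge2$.

## 2. Problem Formulation

### 2.1. The Optimization Problem

In round $t$, messages travel along the edges of a directed graph $\mathcal G_t$. The graphs and losses are fixed before play begins.

**Assumption 1.** For every $t$, data held by any agent at the exchange of round $t$ can be relayed to all agents by the end of round $t+\tau-1$, where $\tau\ge1$.

**Assumption 2.** The set $X$ has diameter at most $M$. The agents share a point $x_0\in X$ and a deterministic oracle that minimizes linear functions over $X$.

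**Assumption 3.** Each $f_{i,t}$ is convex and satisfies $\|\nabla f_{i,t}\|\le L$ on $X$.

**Assumption 4.** Each $\nabla f_{i,t}$ is $G$-Lipschitz on $X$.

The agents have identifiers and know $n,\tau,T,L,G,M$. Put $B=LM$ and $C=GM^2$. Then $0\le\Delta_t\le B$ on $X$.

**Remark 1.** Zhang et al. (2023a) assume that the union of the graphs in each block of $Q$ rounds is strongly connected. This gives Assumption 1 with $\tau=nQ$, since each complete block informs at least one more agent. We need no doubly stochastic weights. Our messages contain $O(nd)$ numbers. On a fixed graph, summing along trees reduces this to $O(d)$ and at most doubles the delay.

## 3. Algorithm Design and Convergence Analysis

### 3.1. Algorithm DOSW

The algorithm is called Distributed Online Scouted Walks (DOSW). It has a parameter $m\in\{1,n\}$: it is randomized for $m=n$ and deterministic for $m=1$. Set
$$J=\lceil\log_2T\rceil,\qquad N=\lceil3d\ln(16T)\rceil,\qquad \nu=1+\lceil\log_2m\rceil.$$
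There are $J$ interleaved *threads*. Thread $l$ uses
$$\delta_l=2^{-l}B,\qquad k_l=4+\Big\lceil\Big(\frac{C}{m\tau\delta_l}\Big)^{1/3}\Big\rceil,\qquad K_l=\lceil2k_l\ln(2T)\rceil .$$
Note that $\delta_l\ge B/(2T)$.

All agents keep the same state. It includes an *incumbent* $y_t$, initially $x_0$, which they play unless instructed otherwise. Time is cut into *slots* of $\tau+1$ rounds. A *frame* consists of $J$ consecutive slots, one per thread.

**Probes.** The operation $\mathrm{Probe}(x,x^+,q)$ takes one slot. In the first round all agents play the incumbent. In the second round, say $t$, each agent independently plays $x^+$ with probability $q$ and $x$ otherwise. By the end of the slot everyone knows
$$g=\frac1n\sum_i\nabla f_{i,t}(x_{i,t}),\qquad e=\frac1n\sum_i f_{i,t}(x_{i,t})-\phi_{t-1}(y_t).$$

**Procedure Walk$(y,z)$ of thread $l$.** Write $x(\theta)=y+\theta(z-y)$ and start with $\theta=1/(2T)$.

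1. Set $\theta^+=\min\{1,(1+1/k_l)\theta\}$, $x=x(\theta)$ and $x^+=x(\theta^+)$.
2. For $q=\min\{1,2^b/m\}$, $b=0,\dots,\nu-1$, run $\mathrm{Probe}(x,x^+,q)$. As soon as $\langle g,z-y\rangle>-\delta_l$, return $(x,g)$.
3. If the last probe, which had $q=1$, gave $e>37\delta_l$, return $(x,g)$. We call this an *abort*.
4. Otherwise $x^+$ is *accepted*. If $\theta^+=1$, return $(z,g)$. If not, set $\theta=\theta^+$ and go to 1.

One pass through this list is a *step*. A walk has at most $K_l$ steps.

**Algorithm 1 (DOSW).** In its own slots, thread $l$ repeats the following *phase*.

1. Start the localization method of Lemma 1 on the ball of radius $M$ about $x_0$. For each of its at most $N$ queries $p_\iota$:
   - Compute $(z_\iota,a_\iota)$ from $p_\iota$ by Lemma 2, making at most one linear oracle call per round. This is allotted $\lceil N/\tau\rceil$ frames.
   - With $y$ the incumbent at this moment, compute $(w_\iota,g_\iota)=\mathrm{Walk}(y,z_\iota)$. This is allotted $\nu K_l$ frames.
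   - Answer the query with $g_\iota+La_\iota$.
2. With the weights $\lambda$ of Lemma 1, form the *candidate* $y'=\sum_\iota\lambda_\iota w_\iota$.
3. Run $\mathrm{Probe}(y',y',1)$. If $e<0$, make $y'$ the incumbent at the end of the slot.

Unused slots are idle, so each phase lasts exactly
$$P_l=J(\tau+1)\big[N(\lceil N/\tau\rceil+\nu K_l)+1\big]$$
rounds. Every decision is a convex combination of $x_0$ and oracle outputs, and is therefore feasible.

### 3.2. Main Convergence Results

Let $v_t=\max_X|\phi_{t+1}-\phi_t|$ for $1\le t<T$. Put $v_0=B$, and $v_t=0$ for all other integers $t$. Define
$$v[s,t]=\sum_{s\le r<t}v_r,\qquad W_l=2(P_1+\dots+P_l)=O\big(\Lambda^5(d^2+d\tau k_l)\big).$$
For $1\le s\le t\le T$ we have $|\phi_t-\phi_s|\le v[s,t]$ and $|\Delta_t-\Delta_s|\le2v[s,t]$ on $X$.

**Theorem 1.** *Let Assumptions 1–4 hold and put $S=B+V_T$. For every agent $j$, Algorithm 1 satisfies*
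$$\mathbb E\,\mathbf{Regret}^j(T)\le c\,\Lambda^8\,n\Big[(d^2+d\tau)S+d^{3/4}\tau^{1/2}\Big(\frac{CT}{m}\Big)^{1/4}S^{3/4}\Big],\tag{1}$$
*where $c$ is an absolute constant.*

*Proof.* For the analysis only, fix a thread $l^*$. Put $\delta_*=\delta_{l^*}$, $W=W_{l^*}$ and $\eta_t=\delta_*+v[t-2W,t+W]$. Then
$$\sum_{t=1}^T\eta_t\le U:=T\delta_*+3WS.$$
Lemma 4 in the Appendix gives, for rounds $s,t\in[1,T]$,
$$\Delta_t(y_s)\le36\eta_t\quad\text{if }|s-t|\le W.\tag{2}$$

Let $c_t$ be the expectation of $\Delta_t(x_{j,t})$ given all coins tossed before round $t$. Then $\mathbb E\,\mathbf{Regret}^j(T)=n\,\mathbb E\sum_tc_t$. In the second round of a probe, $c_t=q\Delta_t(x^+)+(1-q)\Delta_t(x)$. In all other rounds, $c_t=\Delta_t(y_t)\le36\eta_t$.

The implication in Lemma 3(c) fails at some probe with probability at most $Te^{-\Lambda}\le1/T$. This event contributes at most $B$ to $\mathbb E\sum_tc_t$. We work on its complement and show that $\sum_tc_t=O(\Lambda^3U)$.

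*Accepted points.* Date each acceptance by the second round of its probe with $q=1$. Also regard the initial point $x(1/(2T))$ as accepted in the first round allotted to its walk. We claim that
$$\Delta_t(x)\le75\eta_t\quad\text{if }x\text{ is accepted in round }s\text{ and }|s-t|\le W/2.\tag{3}$$
For an initial point this follows from (2) and $B/(2T)\le\delta_*$. Now consider a later point of thread $l$.

- If $l\le l^*$, the slope test and convexity give $\phi_s(x)\le\phi_s(y)$. The base point $y$ was the incumbent at most $P_l\le W/2$ rounds earlier. By (2), $\Delta_t(x)\le38\eta_t$.
- If $l>l^*$, the absence of an abort gives $\phi_s(x)\le\phi_{s-1}(y_s)+37\delta_*$. By (2), $\Delta_t(x)\le75\eta_t$.

This proves (3). In particular, $c_t\le75\eta_t$ for every probe of a step that ends in acceptance.

*Candidates.* A candidate is a convex combination of points accepted during its phase. By (3), its probe costs at most $75\eta_s$ for some round $s$ of the phase, plus twice the variation in the phase. The phases of one thread are disjoint, so all candidate probes together cost $O(JU)$.

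*Steps without acceptance.* Each walk has at most one such step, which contains at most $\nu$ probes. In walks cut off by the horizon, these probes cost at most $J\nu B$ in total.

Consider any other walk, belonging to thread $l$. Let $I$ be its allotted interval of rounds, $s_0$ the first round of $I$, and $v(I)$ the variation within $I$. Note that $|I|\ge\tau k_l$. Write $\alpha=\theta^+-\theta\le\theta/k_l$ for the step in question.

In each probe round $t$ of this step, (3) gives $\Delta_t(x)\le75\eta_t$. At the first probe $q=1/m$, so Lemma 3(b) yields
$$q\Delta_t(x^+)\le150\eta_t+C\alpha^2/m.$$
A later probe occurs only when $m=n$. It follows a probe, in some round $t'$, that had $q'\ge q/2$ and passed the slope test. Lemma 3(c) and $k_l\ge4$ give
$$q\Delta_t(x^+)\le2q'\Delta_{t'}(x^+)+2\eta_t\le2\Delta_{t'}(x)+\Delta_{t'}(y)+4\Lambda C\alpha^2/m+2\eta_t.$$
Here $\Delta_{t'}(x)\le77\eta_t$ and $\Delta_{t'}(y)\le36\eta_{s_0}+2v(I)$. In both cases,
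$$c_t=O\big(\eta_t+\eta_{s_0}+v(I)+\Lambda C\alpha^2/m\big).\tag{4}$$

We next check that $\theta\delta_l\le38\eta_t$ for every $t\in I$. If $l>l^*$ or $\theta=1/(2T)$, then $\theta\delta_l\le\delta_*$. Otherwise $x$ passed the slope test with $q=1$ in some round $s\in I$. Convexity and (2) then give
$$\theta\delta_l\le\phi_s(y)-\phi_s(x)\le\Delta_s(y)\le38\eta_t.$$
Since $k_l^3\ge C/(m\tau\delta_l)$, it follows that
$$\frac{C\alpha^2}{m}\le\frac{C\theta}{mk_l^2}\le\tau k_l\,\theta\delta_l\le38\sum_{t\in I}\eta_t.\tag{5}$$
The intervals $I$ of one thread are disjoint. Summing (4) over probes, walks and threads therefore gives $O(J\nu\Lambda U)=O(\Lambda^3U)$.

*Choice of $l^*$.* We have proved, for every $l^*$,
$$\mathbb E\,\mathbf{Regret}^j(T)=O(n\Lambda^8)\Big[T\delta_*+(d^2+d\tau)S+d\tau S\Big(\frac{C}{m\tau\delta_*}\Big)^{1/3}\Big].$$
Let $\delta^\circ=(d\tau S/T)^{3/4}(C/(m\tau))^{1/4}$. If $\delta^\circ\le B/2$, take the smallest $\delta_l\ge\delta^\circ$. It is at most $2\delta^\circ+B/T$, and (1) follows. If $\delta^\circ>B/2$, the trivial bound $nTB\le2nT\delta^\circ$ implies (1). $\square$

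**Remark 2.** Theorem 1 counts oracle calls and communication rounds. Lemma 1 uses centroids, which are expensive to compute. The ellipsoid method with certificates (Nemirovski et al., 2010) can be used instead, at the price of replacing $d$ by $d^2$ in (1). Because of the dimension factors, (1) improves on $\sqrt{T(1+H_T)}$ only when $T/(1+H_T)$ exceeds a polynomial in $d$, $\tau$ and $\Lambda$.

### 3.3. Lower Bounds

Cut time into consecutive *blocks* of $\tau_0$ rounds. Call the network *$\tau_0$-separated* if there are sets $\mathcal S_1,\mathcal S_2$, each with at least $n/4$ agents, such that the following holds. No chain of messages can carry an observation made in one set to the other set in time to affect a decision of the same block. Every network is $1$-separated, with $\mathcal S_1=\mathcal S_2=\mathcal V$.

**Theorem 2.** *Let the network be $\tau_0$-separated, $H\ge1$ and $d\ge64\ln(2nT)$, and let $X$ be a ball of diameter $M$. Consider any algorithm following the protocol of Section 1, with unrestricted computation and message size. Put $m=1$ if it is deterministic and $m=n$ otherwise. There are losses satisfying Assumptions 3 and 4, with $H_T\le H$, for which*
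$$\max_j\mathbb E\,\mathbf{Regret}^j(T)\ge c\,n\min\Big\{T,\ \tau_0H+\tau_0^{1/2}\Big(\frac Tm\Big)^{1/4}H^{3/4}\Big\},$$
*where $c>0$ depends only on $L,G,M$.*

*Proof.* After rescaling space and multiplying the losses by a constant at most one, we may take $X$ to be the unit ball and $L=G=1$. Whenever the losses are drawn at random, averaging yields a fixed sequence with the same bound.

*The delay term.* Let $\gamma=\min\{1,\tau_0H/(2T)\}$. Give all agents of $\mathcal S_1$ the loss $\pm\gamma[x]_1$, with an independent fair sign in each block. Give the other agents zero loss. Then $H_T\le H$. The decisions of an agent in $\mathcal S_2$ are independent of the current sign, so its expected regret is
$$|\mathcal S_1|\gamma T\ge\tfrac n8\min\{T,\tau_0H\}.$$
This proves the theorem if $T<m\tau_0^2H$. From now on assume $T\ge m\tau_0^2H$.

*The hard family.* There is a set $\mathcal B$ of $2nT$ unit vectors with pairwise inner products at most $1/4$. Indeed, for independent random sign vectors divided by $\sqrt d$, Hoeffding's inequality bounds the failure probability of each pair by $e^{-d/32}\le(2nT)^{-2}$.

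For $b\in\mathcal B$, call $\pi_b(x)=\langle b,x\rangle-4/5$ the *advance* of $x$. The *caps* $\{x\in X:\pi_b(x)>0\}$ are disjoint, because $\|b+b'\|^2\le5/2<(8/5)^2$. Set
$$\kappa=\Big\lceil\Big(\frac{T}{m\tau_0^2H}\Big)^{1/4}\Big\rceil,\qquad\rho=\frac1{10},\qquad h=\frac{\rho}{8\kappa},\qquad\gamma=\frac1{2560\,m\tau_0\kappa^3}.$$
Then $32\gamma\le h\le\rho/8$ and $\kappa\tau_0\le\lfloor2\sqrt T\rfloor\le T$.

A *stage* consists of $\kappa$ blocks. Each cap has a fixed wall position $\omega_b\in[0,\rho]$ and a fixed set $O_b$ of owners. In a stage with direction $b$, the losses are
$$f_{i,t}(x)=-\gamma\langle b,x\rangle+\frac12\sum_{b':\,i\in O_{b'}}(\pi_{b'}(x)-\omega_{b'})_+^2 .$$
They stay unchanged after the last complete stage. At most one wall is active at any point, so Assumptions 3 and 4 hold. Only the linear term changes over time, so $H_T\le2\gamma T/(\kappa\tau_0)\le H$.

Drop the subscript $b$ for the current direction, and suppose $|O|\ge n/8$. All walls vanish at $(4/5+\omega)b$. Comparison with that point gives
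$$\Delta_t(x)\ge\gamma(\omega-\pi(x))+(\pi(x)-\omega)_+^2/16.$$
Consequently,
$$\pi(x)\ge\omega+h\ \Rightarrow\ \Delta_t(x)\ge\frac{h^2}{32},\qquad|\pi(x)-\omega|\ge\frac\rho8\ \Rightarrow\ \Delta_t(x)\ge\frac{\gamma\rho}8.\tag{6}$$

Define the cost of a stage as $\sum_j\sum_t\Delta_t(x_{j,t})$ over its rounds. We show that each stage has expected cost $\Omega(n/(m\kappa^2))$. This suffices. There are at least $T/(2\kappa\tau_0)$ stages, so the regret averaged over the agents is then
$$\Omega\Big(\frac{nT}{m\tau_0\kappa^3}\Big)=\Omega\big(n\tau_0^{1/2}(T/m)^{1/4}H^{3/4}\big).$$
Below, the *null run* is the run with the wall of the current cap removed.

*Randomized algorithms.* Draw the stage directions uniformly from $\mathcal B$, the positions $\omega_b$ uniformly from $[0,\rho]$, and each $O_b$ as $\mathcal S_1$ or $\mathcal S_2$ by a fair coin. All draws are independent.

With probability at least $1/2$, nobody has played in the current cap before the stage. Condition on this event, on the algorithm's coins, on the directions and on all other walls. The pair $(\omega,O)$ keeps its distribution, since it affects nothing before the cap is entered.

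Let $\mu_\beta$ be the largest advance by an agent of $\mathcal S_1\cup\mathcal S_2$ in the first $\beta$ blocks of the stage in the null run.

- Suppose $\mu_\kappa\ge\rho/2$. With probability at least $1/4$, $\omega$ lies in $[0,\rho/2)$ and outside all the intervals $(\mu_\beta-h,\mu_\beta]$. Take the first $\beta$ with $\mu_\beta>\omega$. The real and null runs agree before block $\beta$. In that block of the null run, an agent of one set, say $\mathcal S_1$, advances at least $\omega+h$. With probability $1/2$ the owner is $\mathcal S_2$, and separation forces the same play in the real run. By (6), the expected cost is at least $h^2/256$.
- Suppose $\mu_\kappa<\rho/2$. For $\omega\ge\rho/2$ the runs agree throughout the stage. For each null play $x$, we have both $\omega\ge\rho/2$ and $|\pi(x)-\omega|\ge\rho/8$ with probability at least $1/4$. By (6), the expected cost is at least $n\kappa\tau_0\gamma\rho/32$.

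Since $m=n$, both quantities are $\Omega(1/\kappa^2)$, as required.

*Deterministic algorithms.* Begin with all owner sets empty. At each stage choose an unused direction whose cap has not been entered. One exists because $|\mathcal B|=2nT$. Placing a wall there, from round 1 onward, changes no earlier observation. The construction thus defines one fixed loss sequence.

In the null run, record each agent's largest advance during the first $\beta$ blocks of the stage. Let $\mu_\beta$ be the maximum of zero and the upper medians of these records in $\mathcal S_1$ and $\mathcal S_2$. Put $\mu_0=0$.

- Suppose every increment $\mu_\beta-\mu_{\beta-1}$ is below $h$. Place no wall. At least $n/8$ agents never advance beyond $\rho/8$. Comparison with $(4/5+\rho)b$ shows that each of their plays costs at least $7\gamma\rho/8$.
- Otherwise take the first $\beta$ with an increment of at least $h$, and set $\omega=\mu_{\beta-1}\le\rho/8$. Say $\mu_\beta$ is the median of $\mathcal S_2$. Let $O$ consist of the agents of $\mathcal S_1$ that have not advanced beyond $\omega$ before block $\beta$. Then $|O|\ge n/8$. The real and null runs agree before block $\beta$, and the plays of $\mathcal S_2$ agree through that block. Hence at least $n/8$ agents make a play with advance at least $\omega+h$, and (6) applies to each.

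Since $m=1$, the cost is $\Omega(n/\kappa^2)$ in both cases. $\square$

**Corollary 1.** *Fix $L,G,M$, and let $1\le H\le T$ and $d\ge64\ln(2nT)$.*

*(a) Let the network satisfy Assumption 1 and be $\Omega(\tau)$-separated. Over problems satisfying Assumptions 2–4 and $H_T\le H$, the minimax regret equals*
$$\min\{nT,\ n\tau H+n^{3/4}\tau^{1/2}T^{1/4}H^{3/4}\}$$
*up to a factor $O(d^2\Lambda^8)$. For deterministic algorithms the same holds with $n$ in place of $n^{3/4}$. Both statements also hold under the weaker budget $V_T\le H$.*

*(b) Any learner, randomized or not, that plays one point per round and sees all $n$ local values and gradients there has worst-case regret $\Omega(nT^{1/4}H^{3/4})$ on these problems.*

*Proof.* Part (a) combines Theorems 1 and 2 with the trivial bound $nTB$. For (b), apply Theorem 2 to a single agent and use $n$ copies of its loss. $\square$

**Remark 3.** The lower bounds rely on feedback being obtained at the decision that is charged. They do not cover protocols with additional free queries. The upper bound relies on exact feedback. For noisy gradients, Besbes et al. (2015) proved the larger single-learner rate $T^{2/3}V_T^{1/3}$.

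## 4. Examples

Take $d=\lceil64\ln(2nT)\rceil$, so that all omitted factors are logarithmic. By Theorem 1 and Corollary 1(b), the ratio of the network's minimax regret to the central learner's is
$$\widetilde O\big((\tau^2/n)^{1/4}+\tau(H/T)^{1/4}\big).$$

Table 2 gives the rates for $T\ge n\tau^2H$. On a fixed graph, $\tau$ is the diameter. Separation on paths, cycles and grids comes from opposite quarters of the graph. In the first row, $1$-separation suffices.

**Table 2.** Minimax regret divided by $T^{1/4}H^{3/4}$, up to logarithms. The central learner has value $n$.

| Network | Order of $\tau$ | Randomized | Deterministic |
|---|---|---|---|
| Complete graph, hypercube, expander | at most $\log n$ | $n^{3/4}$ | $n$ |
| Three-dimensional grid | $n^{1/3}$ | $n^{11/12}$ | $n^{7/6}$ |
| Two-dimensional grid | $n^{1/2}$ | $n$ | $n^{5/4}$ |
| Path or cycle | $n$ | $n^{5/4}$ | $n^{3/2}$ |
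| Complete graph active every $Q$ rounds | $Q$ | $n^{3/4}Q^{1/2}$ | $nQ^{1/2}$ |

On these networks the break-even delay is $\tau\approx\sqrt n$. For $\tau H\le T\le n\tau^2H$, the minimax regret is $\widetilde\Theta(n\tau H)$, with no polynomial dependence on the horizon.

## 5. Conclusions

For smooth convex losses with exact first-order feedback, random scouting lets agents with unrelated losses divide the cost of exploration. The resulting projection-free algorithm adapts to unknown variation. For $d\ge64\ln(2nT)$ and $\Omega(\tau)$-separated networks, its regret is optimal up to dimension and logarithmic factors, and deterministic algorithms cannot obtain the same gain in $n$. We have not determined the sharp dependence on $d$, the network dependence in smaller dimensions, or the rate on networks whose delay is caused by only a few remote agents.

## Appendix A. Some key lemmas

Put $\varepsilon=1/(8T)$.

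**Lemma 1.** *Let $\mathcal K\subset\mathbb R^d$ be a ball of radius $R$. For $\iota=1,\dots,N$, query the centroid $p_\iota$ of*
$$\{u\in\mathcal K:\langle h_r,p_r-u\rangle\ge0\text{ for all }r<\iota\},$$
*and receive any vector $h_\iota$ with $\|h_\iota\|\le\Gamma$. Stop if $h_\iota=0$. Then there is a probability vector $\lambda$, determined by the queries and answers, such that*
$$\sum_\iota\lambda_\iota\langle h_\iota,p_\iota-u\rangle\le\varepsilon\Gamma R\quad\text{for all }u\in\mathcal K.$$

*Proof.* If an answer is zero, give it weight one. Otherwise suppose no such $\lambda$ exists. By the minimax theorem, some $u\in\mathcal K$ has $\langle h_\iota,p_\iota-u\rangle>\varepsilon\Gamma R$ for all $\iota$. The set $u+\frac\varepsilon2(\mathcal K-u)$ then survives every cut, and its relative volume is $(16T)^{-d}$.

A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume (Grünbaum, 1960). Since $(1-1/\mathrm e)^N<\mathrm e^{-N/3}\le(16T)^{-d}$, this is a contradiction. $\square$

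**Lemma 2.** *Given $p$ with $\|p-x_0\|\le M$, at most $N$ linear oracle calls produce $z\in X$ and a vector $a$ with $\|a\|\le1$ such that*
$$\langle a,p-u\rangle\ge\|p-z\|-2M\varepsilon\quad\text{for all }u\in X.$$
*Consequently, each complete phase of Algorithm 1 satisfies*
$$\sum_\iota\lambda_\iota\langle g_\iota,z_\iota-u\rangle\le\frac B{2T}\quad\text{for all }u\in X.\tag{7}$$

*Proof.* Apply Lemma 1 on the unit ball. At a query $a^r$, obtain $z^r\in\arg\max_X\langle a^r,\cdot\rangle$ and answer $z^r-p$, which has norm at most $2M$. With the resulting weights $\lambda^r$, put $z=\sum_r\lambda^rz^r$ and $a=\sum_r\lambda^ra^r$. Maximizing the inequality of Lemma 1 over the unit ball gives
$$\|p-z\|-2M\varepsilon\le\sum_r\lambda^r\langle a^r,p-z^r\rangle\le\langle a,p-u\rangle\qquad(u\in X).$$
Since $\|g_\iota\|\le L$, it follows that
$$\langle g_\iota,z_\iota-u\rangle\le\langle g_\iota+La_\iota,p_\iota-u\rangle+2B\varepsilon.$$
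Lemma 1 with $\Gamma=2L$ and $R=M$ bounds the weighted sum by $4B\varepsilon=B/(2T)$. $\square$

**Lemma 3.** *Consider $\mathrm{Walk}(y,z)$ in a thread with parameters $\delta,k$.*

*(a) If it returns $(w,g)$ without aborting, and $t$ is the round in which $g$ was observed, then*
$$\phi_t(w)-\phi_t(u)\le\langle g,z-u\rangle+\delta+\Delta_t(y)/k\quad\text{for all }u\in X.$$

*(b) For every step, with $\alpha=\theta^+-\theta$, and every $t$, we have $\Delta_t(x^+)\le2\Delta_t(x)+C\alpha^2$.*

*(c) For a probe whose second round is $t$, the following implication holds with probability at least $1-\mathrm e^{-\Lambda}$, given the past:*
$$\langle g,z-y\rangle\le0\quad\Longrightarrow\quad q\Delta_t(x^+)\le\Delta_t(x)+\frac{2\Delta_t(y)}k+\frac{2\Lambda C\alpha^2}n .$$

*Proof.* Omit the index $t$ and put $\sigma=\langle\nabla\phi(x),x^+-x\rangle$. Since $x^+-x=(\alpha/\theta)(x-y)$ and $\alpha/\theta\le1/k$, convexity gives
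$$-\sigma\le\frac\alpha\theta\big(\phi(y)-\phi(x)\big)\le\frac{\Delta(y)}k.\tag{8}$$

(a) If the walk returns in item 4, then $w=z$ and $g=\nabla\phi(z)$, so convexity suffices. Otherwise it returns in item 2, with $w=x$. Let $g^i$ be the gradient observed by agent $i$. Then
$$f_i(u)\ge f_i(x)+\langle\nabla f_i(x),x^+-x\rangle+\langle g^i,u-x^+\rangle.$$
For an agent at $x$, this is the tangent inequality at $x$. For an agent at $x^+$, apply the tangent inequality first at $x^+$ and then at $x$. Averaging over the agents gives
$$\phi(x)-\phi(u)\le\langle g,x^+-u\rangle-\sigma.$$
The stopping rule gives $\langle g,x^+-z\rangle=-(1-\theta^+)\langle g,z-y\rangle\le\delta$. Now use (8).

(b) The point $x^-=2x-x^+$ lies on the segment $[y,x]$. Smoothness gives $\Delta(x^+)-2\Delta(x)+\Delta(x^-)\le C\alpha^2$, and $\Delta(x^-)\ge0$.

(c) Put
$$Z_i=\langle\nabla f_i(x^+)-\nabla f_i(x),x^+-x\rangle\in[0,C\alpha^2],\qquad\bar Z=\frac1n\sum_iZ_i.$$
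Let $\xi_i$ indicate that agent $i$ plays $x^+$. Given the past, the $Z_i$ are fixed and the $\xi_i$ are independent. Since $\mathrm e^{-s}\le1-s/2$ on $[0,1]$,
$$\mathbb E\exp\Big(-\sum_i\frac{\xi_iZ_i}{C\alpha^2}\Big)\le\exp\Big(-\frac{qn\bar Z}{2C\alpha^2}\Big).$$
By Markov's inequality, with probability at least $1-\mathrm e^{-\Lambda}$,
$$\frac1n\sum_i\xi_iZ_i\ge\frac{q\bar Z}2-\frac{\Lambda C\alpha^2}n.$$
Suppose this holds and $\langle g,z-y\rangle\le0$. Then $\sigma+\frac1n\sum_i\xi_iZ_i=\langle g,x^+-x\rangle\le0$. Hence $\sigma\le0$ and $q\bar Z\le-2\sigma+2\Lambda C\alpha^2/n$. By convexity,
$$\Delta(x^+)\le\Delta(x)+\sigma+\bar Z\le\Delta(x)+\bar Z.$$
Multiply by $q\le1$ and use (8). $\square$

**Lemma 4.** *For every outcome of the coins, every thread $l$ and every $1\le t\le T$,*
$$\Delta_t(y_t)\le34\max\{\delta_l,\ v[t-W_l,t]\}.$$

*Proof.* Suppose a candidate $y'$ is tested in a slot beginning at $t_0$, and the next slot begins at $t_1\le T$. The observed $e$ differs from $\phi_{t_1}(y')-\phi_{t_1}(y_{t_0})$ by at most $2v[t_0,t_1]$. Therefore
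$$\Delta_{t_1}(y_{t_1})\le\min\{\Delta_{t_0}(y'),\Delta_{t_0}(y_{t_0})\}+4v[t_0,t_1].$$
The incumbent changes only through such tests. Iterating gives
$$\Delta_t(y_t)\le\Delta_{t_0}(y')+4v[t_0,t]\qquad(t\ge t_1).\tag{9}$$

Put $\delta_0=B$ and $W_0=0$. We prove by induction on $l$ that
$$v[t-W_l,t]\le\delta_l\quad\Longrightarrow\quad\Delta_t(y_t)\le17\delta_l.\tag{10}$$
The case $l=0$ is trivial. Let $l\ge1$ and assume the left side of (10). Since $v_0=B>\delta_l$, we have $t-W_l\ge1$. So a complete phase of thread $l$ lies in $[t-2P_l,t-1]$.

For every round $s$ of this phase, the induction hypothesis gives $\Delta_s(y_s)\le34\delta_l$. Thus the base point $y$ of each of its walks satisfies $\Delta_s(y)\le36\delta_l$ throughout the phase.

No walk of this phase aborts. Indeed, if a probe with $q=1$ passes the slope test in round $s$, then $\phi_s(x^+)\le\phi_s(y)$, and so
$$e\le\phi_s(y)-\phi_s(y_s)+\delta_l\le37\delta_l.$$

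Let $t_0$ be the first round of the slot that tests this phase's candidate $y'$, and let $u$ minimize $\phi_{t_0}$. Lemma 3(a), $k_l\ge4$ and the variation bound give
$$\Delta_{t_0}(w_\iota)\le\langle g_\iota,z_\iota-u\rangle+\delta_l+9\delta_l+2\delta_l.$$
Convexity and (7) imply $\Delta_{t_0}(y')\le13\delta_l$. Now (9) proves (10).

Finally, let $\bar v=v[t-W_l,t]$. The lemma is immediate if $\bar v\le\delta_l$ or $\bar v>B$. Otherwise choose $l'<l$ with $\bar v\le\delta_{l'}<2\bar v$. Since $W_{l'}\le W_l$, (10) applies to $l'$ and gives $\Delta_t(y_t)\le34\bar v$. $\square$
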